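# The Exact Frontier of Class-Wise Performance Disparity

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers trained on balanced data are less accurate on classes whose features are widely spread. Class-dependent margins have been proposed as a remedy, but it has not been known how much of this disparity can be removed, or at what cost to the other classes. We answer both questions in the minimax sense, with exact leading constants. For any number of classes, per-class spreads and pairwise training margins, we characterize all vectors of class-wise errors that a learning algorithm can guarantee. An explicit nonlinear head attains the whole frontier. With a common pairwise margin, the optimal worst-class error is determined, within a factor of two, without reference to the spread of the widest class. In contrast, every linear head has worst-case error at least proportional to each class's own spread. For two classes with spreads $s_1,s_2$, the best class-dependent margins miss the optimal worst-class error by exactly the factor $s_1/s_2+s_2/s_1$.

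## 1 Introduction

Balanced training data do not produce balanced accuracy. Cui et al. (2024) report per-class accuracies from 16% to 100% for a single ImageNet model, and observe that the "hard" classes have more widely spread features than the "easy" ones.

Zhu et al. (2026) turn this observation into a method, MR². They bound the error of a linear head in terms of per-class feature moments and margins. Minimizing the bound gives margins proportional to the cube root of the second moment. An upper bound, however, cannot settle the questions that motivate it. Must a wide class have a large error? Can it be helped without hurting the others? Are margins the best way to help it?

We settle these questions by finding the best possible guarantees in terms of spreads and margins. Let class $k$ have feature variance at most $s_k^2$, and let $\Delta_{jk}$ be the margin between the training sets of classes $j$ and $k$. As the sample size $n$ per class grows, some learner guarantees the class-wise errors $(\epsilon_1,\dots,\epsilon_K)/\sqrt n$ **if and only if** there are $\nu_1,\dots,\nu_K\ge0$ with

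$$
\epsilon_k\ \ge\ \nu_ks_k^2+\sum_{j\ne k}\frac{1}{4(\nu_j+\nu_k)\Delta_{jk}^2}\qquad\text{for every }k. \tag{1}
$$

This follows from a finite-sample result (Theorem 1) that also allows unequal class sizes. Comparing the frontier with linear heads gives three conclusions.

1. **A wide class need not be hard.** With a common margin, the optimal worst-class error is governed by the spreads of all classes except the widest (Corollary 2).
2. **A linear head makes it hard.** No loss, reweighting or margin removes the dependence of a class's guarantee on its own spread (Proposition 2).
3. **Margins create an avoidable trade-off.** For two classes, the optimal head gives both classes a better guarantee than any choice of margins gives the easy class (Proposition 3).

## 2 Related Work

**Class-dependent margins.** Margin rules have been derived from upper bounds by Cao et al. (2019), Lu et al. (2022), Cortes et al. (2025) and Zhu et al. (2026). The last two obtain cube-root rules. Kini et al. (2021) and Mor and Carmon (2025) analyze particular linear methods precisely on Gaussian mixtures. Our result assumes no parametric model and covers all learners.

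**Sharp margin bounds.** Larsen and Schalburg (2025) and Hanneke and Kontorovich (2026) give margin bounds that are tight up to constant factors. They concern the overall error of a halfspace and use one radius for both classes. To our knowledge, the jointly attainable class-wise errors under per-class variance bounds had not been determined, even up to constants.

**Unequal class spreads.** Unequal covariances classically lead to quadratic discriminants, and they bias the support vector machine (SVM) in high dimension (Hall et al., 2005). Lanckriet et al. (2002) optimize worst-case errors given class means and covariances. Osadchy et al. (2015) combine a moment bound for one class with a hinge loss for the other. Our head also combines moments with hinge losses, in the form that turns out to be minimax optimal for learning from samples.

## 3 Method

**Setup.** We fix the encoder and identify an input with its feature vector $x\in\mathcal H=\ell_2$. A problem is a tuple $P=(P_1,\dots,P_K)$ of class-conditional laws, with $K\ge2$. The training sets $\mathcal D_k\sim P_k^{n_k}$ are independent, with $n_k\ge1$. We write $N_k=n_k+1$.

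A learner is any measurable, possibly randomized, map from training data to classifiers. Its class-$k$ error $R_k(P)$ is the probability of misclassifying a fresh draw from $P_k$, averaged over the training data and the learner's randomness.

**Notations.** Let $\mu_k$ and $\hat\mu_k$ be the means of $P_k$ and $\mathcal D_k$. The *spread* of class $k$ is $(\mathbb E_{P_k}\|x-\mu_k\|^2)^{1/2}$. We use the conventions $0/0=0$ and $h/0=\infty$ for $h>0$. Our head has one parameter per class, which we call its *price*. The price vector lies in

$$
\mathcal V=\{\nu\in[0,\infty)^K:\ \nu_j+\nu_k>0\text{ for all }j\ne k\}.
$$

**Pairwise margins.** For each pair of classes, fit an affine function $f_{kj}(x)=\langle w,x\rangle+b$ by the soft-margin SVM

$$
\min_f\ \tfrac12\|w\|^2+C\,\Xi(f),\qquad 
\Xi(f)=\sum_{x\in\mathcal D_k}(1-f(x))_++\sum_{x\in\mathcal D_j}(f(x))_+, \tag{2}
$$

with $C=4(\nu_j+\nu_k)$. The slope is unique. If the optimal intercepts form an interval, take its midpoint. Then $f_{jk}=1-f_{kj}$, so the *margin deficits* $h_{kj}=(1-f_{kj})_+$ satisfy $h_{kj}+h_{jk}\ge1$.

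**The priced head.** The cost of assigning $x$ to class $k$ is

$$
\ell_k(x)=g_k(x)+\sum_{j\ne k}\frac{h_{kj}(x)}{4\,(g_j(x)+g_k(x))},\qquad g_k(x)=\nu_k\|x-\hat\mu_k\|^2. \tag{3}
$$

The head predicts $k$ with probability $(1-\ell_k(x))_+$ and gives any remaining probability to a class of least cost. Lemma 1 shows that this is well defined.

The idea is that a compact class can afford a high price, because its points are rarely far from its mean. It gives up distant points at little cost, and this relieves its wider rivals of their margin deficits at those points.

### 3.1 Discussion with Existing Work

For two classes, the hard-margin counterpart of the MR² logit loss, with a free intercept, is

$$
\min_{w,b}\|w\|\quad\text{s.t.}\quad \langle w,x\rangle+b\ge\gamma_1\text{ on }\mathcal D_1,\qquad \langle w,x\rangle+b\le-\gamma_2\text{ on }\mathcal D_2, \tag{4}
$$

where $\gamma_1,\gamma_2>0$ and the prediction is the sign of the score. This shifts the ordinary SVM boundary (see Kini et al., 2021), giving class $k$ the share $\theta_k=\gamma_k/(\gamma_1+\gamma_2)$ of the gap. That share is the same for all test points. In (3), the weight of a margin deficit depends on the distances from the test point to the class means.

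## 4 Theoretical Analysis

We first define the guarantees under study. We then determine their frontier and locate linear heads relative to it. All proofs are in Appendix A.

### 4.1 Preliminaries

Let $\hat\Delta_{jk}$ be the distance between the convex hulls of $N_j$ draws from $P_j$ and $N_k$ draws from $P_k$. This is the width of the widest slab separating the two training sets, each enlarged by one point as is usual in leave-one-out bounds.

**Definition 1 (Problem class and guarantee).** Fix $s_k>0$ and $\Delta_{jk}=\Delta_{kj}>0$. Let $\mathcal P$ consist of all problems in which each class $k$ has spread at most $s_k$, and $\mathbb E\,\hat\Delta_{jk}^{-2}\le\Delta_{jk}^{-2}$ for all $j\ne k$. A learner's *guarantee* for class $k$ is $\bar R_k=\sup_{P\in\mathcal P}R_k(P)$.

**Definition 2 (Attainable vector).** For balanced data, $n_k=n$, a vector $\epsilon\in[0,\infty)^K$ is *attainable* if some sequence of learners satisfies $\limsup_{n\to\infty}\sqrt n\,\bar R_k\le\epsilon_k$ for all $k$.

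Learners may depend on the $s_k$ and $\Delta_{jk}$. We write $\Delta_{\max}=\max_{j\ne k}\Delta_{jk}$ and

$$
T_k(\nu)=\sum_{j\ne k}\frac1{4(\nu_j+\nu_k)\Delta_{jk}^2},\qquad r_k=\frac{(K-1)(2\ln N_k+3)}{N_k}.
$$

### 4.2 The Priced Head Attains the Exact Frontier

The upper bound rests on two lemmas. The first shows that all pairwise comparisons can be reconciled without losing a constant factor.

**Lemma 1 (Feasibility).** For every $x$, $\ \sum_k(1-\ell_k(x))_+\le1$.

The second is a leave-one-out inequality. Without an intercept, a held-out deficit is at most the dual coefficient times $\|x\|^2$ (Jaakkola and Haussler, 1999; Zhang, 2003). With an intercept, known bounds use a global radius or the span of the support vectors (Joachims, 2000; Vapnik and Chapelle, 2000). We need distances to an arbitrary center, with leading constant one.

**Lemma 2 (Leave-one-out around any center).** Let $\mathcal D_k=(x_1,\dots,x_N)$ with $N\ge2$, and let $\mathcal D_j$ be nonempty. For any $C>0$, let $f$ minimize (2), and let $f^i$ minimize it after $x_i$ is deleted. Put $h_i=(1-f^i(x_i))_+$ and $A=\|w\|^2+C\,\Xi(f)$. Then, for every $\lambda\ge1/C$ and every $c\in\mathcal H$,

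$$
\sum_{i=1}^N\min\Big\{1,\frac{\lambda h_i}{\|x_i-c\|^2}\Big\}\le\lambda A+2\ln N+1 .
$$

If the convex hulls of $\mathcal D_j$ and $\mathcal D_k$ are at distance $\delta>0$, then $A\le\delta^{-2}$.

Together the lemmas give a class-wise bound that does not require separability.

**Proposition 1 (Class-wise bound).** Let $\nu\in\mathcal V$, and let $P$ be any problem with spreads at most $s_1,\dots,s_K$. Let $w_{kj}$ and $\Xi_{kj}$ be the slope and hinge loss of (2), trained with one additional class-$k$ point. The priced head satisfies

$$
R_k(P)\le\nu_ks_k^2+\frac1{N_k}\sum_{j\ne k}\mathbb E\Big[\Xi_{kj}+\frac{\|w_{kj}\|^2}{4(\nu_j+\nu_k)}\Big]+r_k .
$$

In particular, $\bar R_k\le\nu_ks_k^2+T_k(\nu)/N_k+r_k$ for all $k$.

Our main result is that no learner does better, however the classes are weighted.

**Theorem 1 (Exact minimax error).** For weights $\pi\in(0,\infty)^K$, define

$$
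F(\pi)=\min_{\nu\in\mathcal V}\sum_k\pi_k\Big(\nu_ks_k^2+\frac{T_k(\nu)}{N_k}\Big),
$$

$$
\beta_{jk}=\frac{\pi_j/N_j+\pi_k/N_k}{\Delta_{jk}^2},\qquad 
\kappa_k=s_k\Big(\sum_{j\ne k}\frac{\beta_{jk}}{\pi_k}\Big)^{1/2},\qquad 
\eta=2\Delta_{\max}\max_k\frac{\sqrt{\kappa_k}}{s_k}.
$$

If $\max_k\kappa_k\le1$, then

$$
(1-\eta)F(\pi)\ \le\ \inf_{\text{learners}}\ \sup_{P\in\mathcal P}\ \sum_k\pi_kR_k(P)\ \le\ F(\pi)+\sum_k\pi_kr_k .
$$

For balanced data and fixed parameters, the ratio of the two bounds is $1+O(n^{-1/4})$. The ratio also tends to one when all $s_k$ grow like $\sqrt n$ with $\kappa_k\le1$, a regime in which the minimax error is of constant order.

**Corollary 1 (The frontier).** The set of attainable vectors is exactly

$$
\mathcal A=\{\epsilon:\ \text{for some }\nu\in\mathcal V,\ \ \epsilon_k\ge\nu_ks_k^2+T_k(\nu)\text{ for all }k\}.
$$

**Corollary 2 (The widest class drops out).** Suppose all $\Delta_{jk}=\Delta$ and $s_1\ge\dots\ge s_K$. Put $V=(s_2^2+\dots+s_K^2)^{1/2}$ and $\epsilon^*=\min_{\epsilon\in\mathcal A}\max_k\epsilon_k$.

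(a) We have $\dfrac V{2\Delta}\le\epsilon^*\le\dfrac V\Delta$. For $K=2$, $\ \epsilon^*=\dfrac{s_1s_2}{\Delta\sqrt{s_1^2+s_2^2}}$.

(b) The vector with entries $\epsilon_k=\dfrac{\sqrt2}\Delta\min\{s_k\sqrt{K-1},\,V\}$ is attainable.

### 4.3 Linear Heads Cannot Remove the Disparity

A linear head predicts $\arg\max_k(\langle w_k,x\rangle+b_k)$, with ties broken by index. Its decision regions are convex, and this alone is an obstruction. Put $L_k=s_k(\sum_{j\ne k}\Delta_{jk}^{-2})^{1/2}$.

**Proposition 2 (Linear heads).** Suppose $\epsilon$ is attained by learners, possibly randomized, that always output classifiers with convex decision regions. Then $\epsilon_k\ge L_k/2$ for every $k$.

**Remark.** In the setting of Corollary 2, linear heads have worst-class guarantee at least $s_1\sqrt{K-1}/(2\Delta)$. This diverges as $s_1$ grows, while the optimum stays at most $V/\Delta$. By Corollary 2(b), a single head caps every class at $\sqrt2V/\Delta$, and leaves no class more than a factor $2\sqrt2$ above its best linear guarantee.

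For two classes, we can compute the effect of margins exactly.

**Proposition 3 (Class-dependent margins).** Let $K=2$, $n_1=n_2=n$ and $\Delta=\Delta_{12}$. The classifier (4) satisfies

$$
\lim_{n\to\infty}\sqrt n\,\bar R_k=\frac{s_k}{\Delta\sqrt{\theta_k}},\qquad k=1,2 .
$$

The sum of these limits is minimized by $\gamma_k\propto(s_k^2)^{1/3}$. Their maximum is minimized by $\gamma_k\propto s_k^2$, and then equals $(s_1/s_2+s_2/s_1)\,\epsilon^*$.

So the cube-root exponent of Zhu et al. (2026), applied to the variance alone, is exactly optimal for the average guarantee within the family (4). A different rule is needed to equalize the two guarantees. Moreover, since $\epsilon^*<\min(s_1,s_2)/\Delta$, the priced head improves on every member of the family for both classes at once.

### 4.4 Population Margins

Requiring the margin to hold on the whole population changes the frontier by at most a universal constant. The same is true if a single norm-bounded linear head, as in Zhu et al. (2026) but allowing intercepts, classifies the population perfectly.

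**Proposition 4.** Keep the spread constraints, and define attainability over each class below as in Definition 2.

(a) Let $\mathcal P^{\rm pop}$ require the convex hulls of the supports of $P_j$ and $P_k$ to be at distance at least $\Delta_{jk}$. Every $\epsilon\in\mathcal A$ is attainable, and every attainable $\epsilon$ satisfies $\sqrt{2\mathrm e}\,\epsilon\in\mathcal A$.

(b) Let $\mathcal P^\Lambda$ require affine logits $z_1,\dots,z_K$, with slopes of norm at most $\Lambda$, such that $z_k-z_j\ge1$ holds $P_k$-almost surely for all $j\ne k$. Compute $\mathcal A$ and $L_k$ with $\Delta_{jk}=1/\Lambda$. Every $\epsilon\in\mathcal A$ is attainable, and every attainable $\epsilon$ satisfies $10\epsilon\in\mathcal A$. Vectors attained by linear heads satisfy $\epsilon_k\ge L_k/10$.

## 5 A Worked Example

Take $K=2$, $s_1=8$, $s_2=1$ and $\Delta=1$. The table lists the limiting guarantees $\sqrt n\,\bar R_k$ given by Section 4.

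| Learner | Wide class | Compact class |
|---|---|---|
| Equal margins | 11.31 | 1.41 |
| Cube-root margins | 8.94 | 2.24 |
| Equalizing margins | 8.06 | 8.06 |
| Any linear head with finite limits | at least 4 | at least 0.5 |
| Priced head, optimal worst class | **0.99** | **0.99** |
| Priced head, optimal average | **0.35** | **1.06** |

## 6 Conclusion

Formula (1) describes all class-wise guarantees that follow from feature spreads and training margins, and the head (3) attains them. In this minimax sense, the large error of an unusually wide class comes from the linear head. Changing the margins cannot remove it, but combining margins with distances to the class means can.

## A Missing Proofs

### A.1 Proof of Lemma 1

Fix $x$. Let $J=\{k:\ell_k<1\}$ and $m=|J|$. We may assume $m\ge2$. For distinct $j,k\in J$, the costs are finite and $h_{kj}+h_{jk}\ge1$, so $g_j+g_k>0$.

Put $G=\sum_{k\in J}g_k$. The $\binom m2$ sums $g_j+g_k$ add up to $(m-1)G$. By Cauchy–Schwarz and then AM–GM,

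$$
\sum_{k\in J}\ell_k\ \ge\ G+\sum_{\{j,k\}\subset J}\frac1{4(g_j+g_k)}\ \ge\ G+\frac{m^2(m-1)}{16G}\ \ge\ \frac m2\sqrt{m-1}\ \ge\ m-1 .
$$

The last step is $m^2\ge4(m-1)$. Hence $\sum_{k\in J}(1-\ell_k)\le1$. ∎

### A.2 Proof of Lemma 2

**Optimality conditions.** Index the points of both classes by $l$. Put $(\sigma_l,t_l)=(1,1)$ on $\mathcal D_k$ and $(\sigma_l,t_l)=(-1,0)$ on $\mathcal D_j$. There are multipliers $a_l\in[0,C]$ with

$$
w=\sum_la_l\sigma_lx_l,\qquad\sum_la_l\sigma_l=0,
$$

where $a_l=0$ if $\sigma_l(f(x_l)-t_l)>0$, and $a_l=C$ if this quantity is negative. Thus

$$
\|w\|^2=\sum_la_l\sigma_lf(x_l)=\sum_{i=1}^Na_i-C\,\Xi(f),
$$

so the multipliers of each class sum to $A$. It follows that $w$ is $A$ times a difference of points of the two convex hulls. Therefore $A^2\delta^2\le\|w\|^2\le A$, which proves the last assertion.

Fix $i\le N$. Let $a'_l$ be multipliers for $f^i$, with $a'_i=0$. Let $\psi=f-f^i$ have slope $v$. Subtracting the two sets of conditions gives

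$$
\|v\|^2=a_i\psi(x_i)+\sum_{l\ne i}(a_l-a'_l)\sigma_l\psi(x_l). \tag{5}
$$

Every term of the last sum is nonpositive, by monotonicity of the subdifferential of the hinge.

**Reduction.** Put $b_i=\min\{1,\lambda h_i/\|x_i-c\|^2\}$ and $\zeta_i=b_i-\lambda a_i\le1$. We claim that, for each $m\ge2$, fewer than $m$ indices have $\zeta_i>2/m$. The $m$-th largest $\zeta_i$ is then at most $2/m$. Hence $\sum_i\zeta_i\le1+2\ln N$, which is the lemma.

Suppose instead that $\zeta_i>2/m$ on a set $B$ of $m$ indices. For $i\in B$ we have

$$
h_i>0,\qquad a_i<(1-2/m)/\lambda\le(1-2/m)C,\qquad f(x_i)\ge1 .
$$

In particular, $\psi(x_i)>0$ in (5).

**Step 1: $a_i>0$ for all $i\in B$.** Otherwise, among the $i\in B$ with $a_i=0$, choose one with the largest $f(x_i)$. By (5), $v=0$ and all terms vanish. So $\psi$ is a positive constant and $a'=a$.

Take any other $l\in B$. Since $a'_l<C$, we have $f^i(x_l)\ge1>f^i(x_i)$. Hence $f(x_l)>f(x_i)\ge1$, which forces $a_l=0$. This contradicts the choice of $i$.

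Thus $0<a_i<C$ on $B$, so $f(x_i)=1$ for all $i\in B$.

**Step 2: $h_i\le a_i\|x_i-\bar x_i\|^2$ for $i\in B$,** where $\bar x_i$ is the mean of the points indexed by $B\setminus\{i\}$.

We have $\psi(x_i)=h_i$. If $l\in B\setminus\{i\}$ has $\psi(x_l)>0$, then $f^i(x_l)<1$. In that case $a'_l=C$ and $a_l-a'_l\le-2C/m$. Since $C/m\ge a_i/(m-1)$, identity (5) gives

$$
\|v\|^2\le a_ih_i-\frac{2C}m\sum_{l\in B\setminus\{i\}}\psi(x_l)_+\le a_ih_i-2a_i\psi(\bar x_i).
$$

Substituting $\psi(\bar x_i)=h_i-\langle v,x_i-\bar x_i\rangle$ yields

$$
a_ih_i\le2a_i\langle v,x_i-\bar x_i\rangle-\|v\|^2\le a_i^2\|x_i-\bar x_i\|^2 .
$$

Divide by $a_i>0$.

**Step 3: change of center.** Let $\bar x$ be the mean of the points indexed by $B$. It minimizes their sum of squared distances, so some $i\in B$ has $\|x_i-\bar x\|\le\|x_i-c\|$. Since $x_i-\bar x_i=\frac m{m-1}(x_i-\bar x)$, Step 2 gives

$$
(1-1/m)^2h_i\le a_i\|x_i-c\|^2 .
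$$

Thus $x_i\ne c$ and $\lambda a_i\ge(1-2/m)b_i$. So $\zeta_i\le2/m$, a contradiction. ∎

### A.3 Proof of Proposition 1

We may assume $\nu_ks_k^2\le1$, since otherwise the bound is trivial. For a fresh $x\sim P_k$,

$$
R_k(P)\le\mathbb E\min\{1,\ell_k(x)\}\le\mathbb E\,g_k(x)+\sum_{j\ne k}\mathbb E\min\Big\{1,\frac{h_{kj}(x)}{4(g_j(x)+g_k(x))}\Big\}. \tag{6}
$$

The first term is at most $\nu_ks_k^2(1+1/n_k)\le\nu_ks_k^2+2/N_k$.

Fix $j$, and pool $x$ with $\mathcal D_k$ into $x_1,\dots,x_{N_k}$, with mean $\bar\mu$. The head is symmetric in the training points of each class. By exchangeability, the $j$-th term of (6) is therefore the expected average over which $x_i$ is held out.

The mean $\hat\mu_k^i$ of the remaining points satisfies $x_i-\hat\mu_k^i=(N_k/n_k)(x_i-\bar\mu)$. Put $c=(\nu_j\hat\mu_j+\nu_k\bar\mu)/(\nu_j+\nu_k)$, which does not depend on $i$. By convexity,

$$
\nu_j\|x_i-\hat\mu_j\|^2+\nu_k\|x_i-\hat\mu_k^i\|^2\ge(\nu_j+\nu_k)\|x_i-c\|^2 .
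$$

Lemma 2 with $\lambda=1/C=1/(4(\nu_j+\nu_k))$ bounds the $j$-th term by $(\mathbb E[\lambda A]+2\ln N_k+1)/N_k$. Here $\lambda A=\Xi_{kj}+\lambda\|w_{kj}\|^2$. Summing over $j$ proves the first bound.

Adding a class-$j$ point can only decrease the distance between the hulls. Lemma 2 therefore gives $\mathbb EA\le\Delta_{jk}^{-2}$ on $\mathcal P$, which proves the second bound. ∎

### A.4 Proof of Theorem 1

The upper bound follows from Proposition 1. For the lower bound we may assume $\eta<1$. We use the classical device of unseen atoms with random labels (Ehrenfeucht et al., 1989), with masses and radii determined by the optimal prices.

**Step 1: optimal prices.** The objective defining $F(\pi)$ is

$$
\sum_k\pi_ks_k^2\nu_k+\sum_{j<k}\frac{\beta_{jk}}{4(\nu_j+\nu_k)} .
$$

Its sublevel sets in $\mathcal V$ are compact, so it has a minimizer $\nu$. Put $\rho_{jk}^2=1/(2(\nu_j+\nu_k))$ and $\omega_{jk}=\beta_{jk}\rho_{jk}^2$. The first-order conditions are

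$$
\sum_{j\ne k}\omega_{jk}\rho_{jk}^2\le\pi_ks_k^2,\qquad\text{with equality if }\nu_k>0. \tag{7}
$$

Both sums in the objective thus equal $\frac12\sum_{j<k}\omega_{jk}$. This gives the identity below, and Cauchy–Schwarz with (7) gives the inequality:

$$
F(\pi)=\sum_{j<k}\omega_{jk},\qquad\sum_{j\ne k}\omega_{jk}\le\Big(\sum_{j\ne k}\beta_{jk}\Big)^{1/2}(\pi_ks_k^2)^{1/2}=\pi_k\kappa_k. \tag{8}
$$

**Step 2: the problems.** Put $D^2=8\Delta_{\max}^2/\eta$ and $m_{kj}=(1-\eta)\omega_{jk}/\pi_k$. By (8), $\sum_{j\ne k}m_{kj}\le\kappa_k\le1$.

Choose positive integers $d_{kj}$. Take orthonormal vectors consisting of $u_1,\dots,u_K$ and, for each pair $\{j,k\}$, a further $d_{kj}+d_{jk}$ vectors $\mathbf e$. The *atoms* of that pair are the points

$$
\tfrac D2(u_j+u_k)+\rho_{jk}\mathbf e .
$$

Independently for each pair, assign a uniformly random set of $d_{kj}$ atoms to class $k$ and the other $d_{jk}$ to class $j$. Let $P_k$ spread mass $m_{kj}$ uniformly over its atoms in the pair $\{j,k\}$, and put its remaining mass at $Du_k$.

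**Step 3: every such problem is in $\mathcal P$.** By (7) and the definition of $\eta$, the squared spread of class $k$ is at most

$$
\mathbb E\|x-Du_k\|^2=\sum_{j\ne k}m_{kj}\Big(\rho_{jk}^2+\frac{D^2}2\Big)\le(1-\eta)s_k^2+\frac{4\kappa_k\Delta_{\max}^2}\eta\le s_k^2 .
$$

Fix a pair $\{j,k\}$. Put $M_k=N_km_{kj}$, $M_j=N_jm_{jk}$ and $p=M_k/(M_j+M_k)$. In samples of sizes $N_k$ and $N_j$, let $S_k$ and $S_j$ be the sets of directions $\mathbf e$ of this pair's observed atoms. Define

$$
f(x)=p+\frac2D\langle u_k-u_j,x\rangle+\frac1{\rho_{jk}}\Big\langle(1-p)\sum_{\mathbf e\in S_k}\mathbf e-p\sum_{\mathbf e\in S_j}\mathbf e,\ x\Big\rangle. \tag{9}
$$

On the observed atoms of this pair, $f$ equals $1$ for class $k$ and $0$ for class $j$. On the other sampled points, it is at least $p+1$ for class $k$ and at most $p-1$ for class $j$. So $\hat\Delta_{jk}^{-2}$ is at most the squared norm of its slope. Since $\mathbb E|S_k|\le M_k$ and $\mathbb E|S_j|\le M_j$,

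$$
\mathbb E\,\hat\Delta_{jk}^{-2}\le\frac8{D^2}+\frac{(1-p)^2M_k+p^2M_j}{\rho_{jk}^2}
=\frac\eta{\Delta_{\max}^2}+\frac1{\rho_{jk}^2(M_j^{-1}+M_k^{-1})}
=\frac\eta{\Delta_{\max}^2}+\frac{1-\eta}{\Delta_{jk}^2}\le\frac1{\Delta_{jk}^2}. \tag{10}
$$

**Step 4: the error.** Condition on the training data. All assignments consistent with the data have the same likelihood, so the posterior is uniform on them.

In the pair $\{j,k\}$, let $U_k$ and $U_j$ be the numbers of unseen atoms of the two classes, and let $U=U_k+U_j$. These numbers are determined by the data. Suppose the learner labels a given unseen atom $k$ with probability $q_k$ and $j$ with probability $q_j$. Since $\pi_km_{kj}=\pi_jm_{jk}=(1-\eta)\omega_{jk}$ and $q_k+q_j\le1$, this atom's expected contribution to the weighted error is

$$
\frac{(1-\eta)\omega_{jk}}U\Big[\frac{U_k}{d_{kj}}(1-q_k)+\frac{U_j}{d_{jk}}(1-q_j)\Big]\ge\frac{(1-\eta)\omega_{jk}}U\min\Big\{\frac{U_k}{d_{kj}},\frac{U_j}{d_{jk}}\Big\}.
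$$

Summing over unseen atoms and over pairs gives

$$
\sup_{P\in\mathcal P}\sum_k\pi_kR_k(P)\ge(1-\eta)\sum_{j<k}\omega_{jk}\ \mathbb E\min\Big\{\frac{U_k}{d_{kj}},\frac{U_j}{d_{jk}}\Big\}. \tag{11}
$$

Now let all $d_{kj}\to\infty$. Since $U_k\ge d_{kj}-n_k$, each minimum tends to one. By (8), the right side tends to $(1-\eta)F(\pi)$. ∎

### A.5 Proofs of Corollaries 1 and 2

From here on, $N=n+1$.

**Corollary 1.** Proposition 1 with prices $\nu/\sqrt N$ shows that every vector in $\mathcal A$ is attainable.

The set $\mathcal A\subset[0,\infty)^K$ is convex and upward closed. It is also closed, because a bound on $\epsilon$ confines $\nu$ to a compact subset of $\mathcal V$. If $\epsilon\notin\mathcal A$, separation gives $\pi\ge0$ with $\langle\pi,\epsilon\rangle<\inf_{y\in\mathcal A}\langle\pi,y\rangle$. Slightly increasing $\pi$ preserves this inequality, so we may take all $\pi_k>0$.

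The infimum equals $\sqrt N F(\pi)$, and $\kappa_k,\eta\to0$ as $n\to\infty$. By Theorem 1, every sequence of learners has $\liminf\sqrt n\sum_k\pi_k\bar R_k>\langle\pi,\epsilon\rangle$. So $\epsilon$ is not attainable. ∎

**Corollary 2.** By rescaling $\nu$, we may take $\Delta=1$.

(a) Choose $\nu_1=0$ and $\nu_j=V/(2s_j^2)$ for $j\ge2$. For every $k$, we have $\nu_ks_k^2\le V/2$ and $T_k(\nu)\le\sum_{j\ge2}1/(4\nu_j)=V/2$. Hence $\epsilon^*\le V$.

Conversely, let $\nu$ attain $\epsilon^*$, and put $g=\nu_1s_1^2$. Then $\nu_1+\nu_j\le(g+\epsilon^*)/s_j^2$ for $j\ge2$. The constraint for class 1 gives $\epsilon^*\ge g+V^2/(4(g+\epsilon^*))$. Thus $(\epsilon^*)^2-g^2\ge V^2/4$, and $\epsilon^*\ge V/2$.

For $K=2$ we have $T_1=T_2$, so it is optimal to take $\nu_k=g/s_k^2$ with a common $g$. Minimizing $g+1/(4g(s_1^{-2}+s_2^{-2}))$ gives the stated value.

(b) Put $t_k=\min\{s_k\sqrt{K-1},V\}$ and $\nu_k=t_k/(\sqrt2s_k^2)$. Then

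$$
T_k(\nu)\le\frac{\sqrt2}4\sum_{j\ne k}\min\Big\{\frac{s_j^2}{t_j},\frac{s_k^2}{t_k}\Big\}.
$$

If $t_k=s_k\sqrt{K-1}$, the sum is at most $(K-1)s_k^2/t_k=t_k$. If $t_k=V$, it is at most

$$
\sum_{j\ge2}\frac{s_j^2}{t_j}\le\sum_{j\ge2}\Big(\frac{s_j^2}V+\frac{s_j}{\sqrt{K-1}}\Big)\le2V=2t_k .
$$

In both cases $\nu_ks_k^2+T_k(\nu)\le\sqrt2\,t_k$. ∎

### A.6 Proof of Proposition 2

Fix $k$ and $\eta\in(0,1)$. For $j\ne k$, put

$$
D^2=\frac{\Delta_{\max}^2}\eta,\qquad\rho^2=\frac{s_k^2\sqrt N}{L_k},\qquad m_j=\frac{(1-\eta)\rho^2}{N\Delta_{jk}^2}.
$$

Then $\sum_jm_j=(1-\eta)L_k/\sqrt N$. Take orthonormal vectors $u_j$ and $\mathbf e_{jl}$ for $l\le d_j$, and independent uniform signs $\sigma_{jl}$.

For $j\ne k$, let $P_j$ be the point mass at $Du_j$. Let $P_k$ spread mass $m_j$ uniformly over the atoms $Du_j+\rho\sigma_{jl}\mathbf e_{jl}$, and put its remaining mass at $0$. Its second moment is $\sum_jm_j(\rho^2+D^2)=(1-\eta)s_k^2+o(1)$.

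The function

$$
f_j(x)=1-\frac{\langle u_j,x\rangle}D+\frac1\rho\sum_{l\text{ observed}}\sigma_{jl}\langle\mathbf e_{jl},x\rangle \tag{12}
$$

equals $0$ on class $j$ and $1$ on the sampled points of all other classes. Its expected squared slope is at most $D^{-2}+Nm_j/\rho^2\le\Delta_{jk}^{-2}$. Any two classes other than $k$ are at distance $\sqrt2D\ge\Delta_{\max}$. So, for large $n$, the problem is in $\mathcal P$ for every choice of signs.

Condition on the training data and the learner's randomness. The unseen signs remain uniform. If $Du_j$ is classified correctly, it lies outside the convex region of class $k$. Then so does at least one of $Du_j\pm\rho\mathbf e_{jl}$, for each $l$. With $U_j$ the number of unseen atoms around $Du_j$, we obtain

$$
\bar R_k\ge\frac12\sum_{j\ne k}m_j\Big(\frac{\mathbb EU_j}{d_j}-\bar R_j\Big). \tag{13}
$$

Attainability implies $\bar R_j\to0$. Let $d_j\to\infty$, then $n\to\infty$, then $\eta\to0$. ∎

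### A.7 Proof of Proposition 3

By symmetry take $k=1$, and write $\theta=\theta_1$. Let $f$ be the affine function of least slope with $f\ge1$ on $\mathcal D_1$ and $f\le0$ on $\mathcal D_2$. The classifier (4) thresholds $f$ at $1-\theta$.

**Upper bound.** An error at a class-1 point $x$ requires $h=(1-f(x))_+\ge\theta$. For $\nu>0$ and $g=\nu\|x-\mu_1\|^2$,

$$
\mathbf 1\{h\ge\theta\}\le g+\min\{1,h/(4\theta g)\},
$$

because $g+1/(4g)\ge1$.

Pool $x$ with the training set as in A.3. The pooled sample is almost surely separable. Once $C$ exceeds all their multipliers, the full and leave-one-out hard-margin solutions also minimize (2). Lemma 2 therefore applies with $c=\mu_1$ and $\lambda=1/(4\theta\nu)$, giving

$$
\bar R_1\le\nu s_1^2+\frac1{4\theta\nu N\Delta^2}+\frac{2\ln N+1}N .
$$

Optimizing $\nu$ gives $\limsup\sqrt n\,\bar R_1\le s_1/(\Delta\sqrt\theta)$.

**Lower bound.** Fix $\eta\in(0,1)$, and put

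$$
\delta^2=(1-\theta)\Delta^2,\qquad D=\frac{2\Delta^2}\delta,\qquad m=\frac{s_1}{(1+\eta)\Delta\sqrt{\theta N}},\qquad\rho^2=(1+\eta)\theta\Delta^2Nm .
$$

Take orthonormal vectors $u,\mathbf e_1,\dots,\mathbf e_{n^3}$. Let $P_2$ be the point mass at $0$. Let $P_1$ spread mass $m$ uniformly over the atoms $\delta u+\rho\mathbf e_l$, and put its remaining mass at $Du$. Its squared spread is at most $m(\rho^2+D^2)=s_1^2/(1+\eta)+o(1)$.

In a sample of size $n$ or $N$, the number $M$ of distinct observed atoms satisfies $M/(Nm)\to1$ in probability. Their mean $y$ satisfies

$$
\|y\|^2=\delta^2+\rho^2/M\to(1+\eta\theta)\Delta^2<2\Delta^2=\langle y,Du\rangle,
$$

and $\langle y,x\rangle=\|y\|^2$ at every observed atom. So, with probability tending to one, $y$ is the point of the class-1 hull nearest to $0$. On that event, $f(x)=\langle y,x\rangle/\|y\|^2$.

We always have $\hat\Delta_{12}\ge\delta$. Bounded convergence gives $\mathbb E\,\hat\Delta_{12}^{-2}\to1/((1+\eta\theta)\Delta^2)$, so the problem is in $\mathcal P$ for large $n$.

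Every unseen atom has score $\delta^2/\|y\|^2\to(1-\theta)/(1+\eta\theta)<1-\theta$, and is misclassified. Hence $\bar R_1\ge(1-o(1))m$. Let $\eta\to0$.

**Optimal margins.** Under $\theta_1+\theta_2=1$, the convex function $\sum_ks_k\theta_k^{-1/2}$ is minimized at $\theta_k\propto s_k^{2/3}$. The larger of its two terms is minimized when they are equal, that is, at $\theta_k\propto s_k^2$. Both limits then equal $\sqrt{s_1^2+s_2^2}/\Delta=(s_1/s_2+s_2/s_1)\epsilon^*$. ∎

### A.8 Proof of Proposition 4

Put $a=\sqrt{2\mathrm e}$.

**(a)** Attainability follows from $\mathcal P^{\rm pop}\subset\mathcal P$.

For the converse, modify the constructions of A.4 and A.6 as follows. Multiply each squared radius $\rho^2$ by $\sqrt2$. Replace each mass $m$ by $m'=m/\sqrt2$, and spread it over $d=\lfloor2Nm'\rfloor$ atoms.

The products of mass and squared radius are unchanged, so the spread bounds persist. Also $d/(\sqrt2\rho^2)\le Nm/\rho^2$. Therefore (9) and (12), now formed from *all* atoms, obey the earlier slope bounds deterministically. So the modified problems are in $\mathcal P^{\rm pop}$.

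As $n\to\infty$, we have $d\to\infty$, and each atom has probability $(1+o(1))/(2n)$. The events that different atoms of one class are unseen are negatively correlated. By Chebyshev's inequality, each unseen fraction tends to $\mathrm e^{-1/2}$ in probability.

The lower bounds (11) and (13) are thus asymptotically divided by $a$. The separation argument of A.5 gives $a\epsilon\in\mathcal A$.

**(b)** In $\mathcal P^\Lambda$, the function $z_k-z_j$ is at least $1$ on class $k$ and at most $-1$ on class $j$. Its slope has norm at most $2\Lambda$. So $\mathcal P^\Lambda\subset\mathcal P^{\rm pop}$ with gaps $1/\Lambda$, which proves attainability.

For the converse, fix $k$. Run the modified construction of A.4 with gaps $2/\Lambda$, keeping only the pairs that contain $k$, both in the objective and among the atoms. The derivations of (7), (8) and (11) are unchanged.

For $j\ne k$, obtain $f_j$ from (9) by replacing $\frac2D\langle u_k-u_j,x\rangle$ with $1-\frac2D\langle u_j,x\rangle$. Then $f_j\le0$ on class $j$ and $f_j\ge1$ on every other class. By (10), its slope has norm at most $\Lambda/2$. The logits $z_k=0$ and $z_j=1-2f_j$ show that these problems are in $\mathcal P^\Lambda$.

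If $\epsilon$ is attainable, separation now gives prices $\nu\ge0$, depending on $k$, with

$$
a\epsilon_j\ge\nu_js_j^2\ \text{ for all }j,\qquad a\epsilon_k\ge T_k(\nu)/4 .
$$

Here $T_k$ is computed with gaps $1/\Lambda$. Define $\nu'_j=2a\epsilon_j/s_j^2$, which does not depend on $k$. Since $\nu'\ge2\nu$, we have $T_k(\nu')\le2a\epsilon_k$. This holds for every $k$, so $4a\epsilon\in\mathcal A$. Note that $4a<10$.

Finally, the same logits built from (12) place the modified problems of A.6, with gaps $2/\Lambda$, in $\mathcal P^\Lambda$. By (13), linear heads have $\epsilon_k\ge L_k/(4a)\ge L_k/10$. ∎

## B Limitations

The results concern worst-case expected error for a fixed encoder. Equal guarantees need not mean equal errors on a given dataset, and we report no experiments. The lower bounds use high-dimensional features. The optimal prices depend on the spreads and margins, although Proposition 1 holds for any fixed prices. Under population margins, the exact constant within the factor $\sqrt{2\mathrm e}$ remains open.

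The exact constants use randomized predictions. Always predicting a class of least cost loses at most a factor of two in Proposition 1, since by Lemma 1 an error on class $k$ then forces $\ell_k(x)\ge1/2$.
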